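# The Bias of the Planar Minimal Spanning Tree Estimator of α-entropy for Positive Lipschitz Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L_\gamma$ be the sum of the $\gamma$-th powers of the edge lengths of the minimal spanning tree of $n$ independent points from a density $f$ on $[0,1]^2$, where $0<\gamma<2$. Put $\alpha=1-\gamma/2$. For every positive Lipschitz $f$ we prove a three-term expansion of $E[L_\gamma]/n^\alpha$. The first two terms are a multiple of $\int f^\alpha$ and a boundary integral of order $n^{-1/2}$. The third is the integral of a non-quadratic function of $|\nabla f|$, which we determine up to constant factors in terms of the four-arm probability of critical disc percolation. For non-constant $f$ this term is negative, and its order lies between $n^{-1+c}$ and $n^{-3/4-c}$ for some $c>0$. The order is $n^{-11/14+o(1)}$ if the four-arm exponent has its conjectured value $5/4$. We also bound the bias uniformly over Hölder densities bounded away from zero. On these classes the tree estimates $\int f^\alpha$ at rate $n^{-1/2}$ whenever the Hölder exponent is at least $1/2$, the threshold below which no estimator can do so.

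**Keywords:** minimal spanning tree, Rényi entropy, convergence rates, continuum percolation, gradient percolation, nonparametric entropy estimation.

## 1 Introduction

Let $\mathcal X_n$ be a sample of $n$ i.i.d. points from a density $f$ on $[0,1]^2$, and let $L_\gamma(\mathcal X_n)$ be the sum of the $\gamma$-th powers of the edge lengths of its minimal spanning tree (MST). For $0<\gamma<2$ and $\alpha=1-\gamma/2$, Steele [2] showed that $L_\gamma/n^\alpha\to b_\gamma\int f^\alpha$ almost surely. The tree therefore estimates the Rényi entropy $(1-\alpha)^{-1}\log\int f^\alpha$ with no tuning parameter.

Hero, Costa and Ma [1] studied the speed of this convergence for non-uniform $f$. In the plane, for $\gamma=1$ and Lipschitz $f$, their bound is $O(n^{-1/6})$, against a bias of $O(n^{-1/2})$ for uniform $f$ [3, 4]. They read the gap as a sign that non-uniformity slows convergence. They also asked whether a practical estimator can attain the minimax rate. Koo and Lee [5] weakened their hypotheses without improving the exponent. These results cover many graphs and all dimensions, and they allow $f$ to vanish.

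We identify the effect of non-uniformity for the planar MST and positive Lipschitz $f$. Our main result, Proposition 3, is

$$
\frac{E L_\gamma(\mathcal X_n)}{n^\alpha}=b_\gamma\int f^\alpha+\frac{s_\gamma}{\sqrt n}\int_{\partial[0,1]^2} f^{\alpha-\frac12}-\frac{\gamma2^{\gamma-1}}{\lambda_c^{\alpha}}\int f^\alpha\,\Psi\!\left(\sqrt{\frac{\lambda_c}{n}}\,\frac{|\nabla f|}{f^{3/2}}\right)+o(\varepsilon_n).\tag{1}
$$

Here $s_\gamma$ is a constant, $\lambda_c$ is the critical intensity for percolation of unit discs, and $\Psi$ depends on neither $f$ nor $\gamma$. Let $\pi(R)$ be the critical four-arm probability and let $\xi(g)$ be the scale at which $\xi^3\pi(\xi)$ reaches $1/g$. Then

$$
\Psi(g)\asymp \frac g{\xi(g)}\quad(g\to0),\qquad \varepsilon_n:=\frac1{\sqrt n\,\xi(n^{-1/2})},\qquad cn^{-1+c}\le\varepsilon_n\le Cn^{-3/4-c}.\tag{2}
$$

The third term of (1) thus has exact order $\varepsilon_n$ for every non-constant $f$. On the triangular lattice $\pi(R)=R^{-5/4+o(1)}$ [7]. The same is expected for discs and would give $\varepsilon_n=n^{-11/14+o(1)}$. We neither prove nor use this.

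The third term has a simple origin. When Kruskal's algorithm has examined the edges shorter than $r$, the graph percolates where $f$ is large and not where $f$ is small. A critical front, about $\xi$ inter-point distances wide, separates the two regions. Treating the density as locally constant overcounts the components by an amount of order one for each length $\xi$ of front.

The method also bounds the bias over Hölder classes of densities bounded away from zero. The tree attains the rate $n^{-1/2}$ down to smoothness $1/2$, the threshold set by the lower bounds of [1, 6]. This answers the second question of [1] for these planar classes.

The link between MST length and component counts is classical [8]. The closest analog of (1) that we know is for the complete graph with independent weights, where Cooper et al. [9] found a term $n^{-4/3}$ coming from the critical window. The scale $\xi$ is the front width of gradient percolation, studied by Nolin [10]. Our percolation estimates follow the strategy of Kesten [11], as developed in [12, 13]. For discs, Bhattacharjee, Peccati and Yogeshwaran [14] proved quasi-multiplicativity at criticality, and Manolescu and Santoro [15] sketched a near-critical crossing estimate. We need non-constant intensities and free boundaries, so we give proofs. The approximation in Section 3.2 adapts Kikuchi's inclusion–exclusion scheme [16].

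Section 2 reduces the problem to counting components. Section 3 gives upper bounds for Hölder densities. Section 4 defines $\Psi$ and gives the matching lower bound. Section 5 proves (1). The percolation estimates are proved in Appendices A and B.

## 2 Minimal Spanning Trees and Continuum Percolation

Let $\mathcal F(\beta,L,f_0)$ be the class of densities on $[0,1]^2$ with $f\ge f_0$ and $|f(x)-f(y)|\le L|x-y|^\beta$, where $0<\beta\le1$ and $0<f_0<1$. Positive constants $c,C$ may depend on $\gamma,\beta,L,f_0$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

### 2.1 Component Counts

Join two points of a set $\eta\subset\mathbb R^2$ when their distance is at most 2, and let $K(\eta)$ be the number of components. The union of the closed unit discs centered at $\eta$ is *occupied* and its complement is *vacant*. These are the two *colors*.

We write $P_\lambda,E_\lambda$ when $\eta$ is Poisson with intensity function $\lambda$, and $D_xF=F(\eta\cup\{x\})-F(\eta)$. For bounded $F$ on a bounded domain, the perturbation formula [17] reads

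$$
\frac{d}{du}E_{\lambda+uh}F=\int h(x)\,E_{\lambda+uh}D_xF\,dx.\tag{3}
$$

We have $|D_xK|\le4$. If $m$ components of $\eta$ are adjacent to both $x$ and $y$, then

$$
D_xD_yK=(m-1)_+\ \text{ if }|x-y|>2,\qquad D_xD_yK=m-1\ \text{ if }|x-y|\le2.\tag{4}
$$

Both differences vanish unless a grid cell of side about $1/2$ near $x$ is empty.

By Kruskal's algorithm,

$$
L_\gamma(\mathcal X)=\int_0^\infty\gamma r^{\gamma-1}\big(K(2\mathcal X/r)-1\big)_+\,dr.\tag{5}
$$

Let $\mathcal P_n$ be Poisson with intensity $nf$. Then $2\mathcal P_n/r$ has intensity $\lambda_r(x)=nr^2f(rx/2)/4$ on the square $\Omega=[0,2/r]^2$. For a quantity $A=A(r)$ put

$$
\langle A\rangle=n^{-\alpha}\int_0^{r_1}\gamma r^{\gamma-1}A(r)\,dr,\qquad r_1=n^{-1/2}\log^2n .
$$

At $r=r_1$ the graph is connected, except with probability smaller than any power of $1/n$. Hence

$$
n^{-\alpha}EL_\gamma(\mathcal P_n)=\langle E_{\lambda_r}K\rangle+O(n^{-1}\log^4n).\tag{6}
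$$

In the variables $z=rx/2$ and $t=\lambda_r(x)$, any integrand $h$ satisfies

$$
\Big\langle\int_\Omega h\,dx\Big\rangle=\gamma2^{\gamma-1}\int_{[0,1]^2}f(z)^\alpha\int_0^{f(z)(\log^4n)/4}h\;t^{-\alpha-1}\,dt\,dz.\tag{7}
$$

### 2.2 Near-critical Estimates

Fix a large power of two $r_0$, chosen in Appendix A. Let $\pi_\lambda(\rho,R)$ be the probability that four paths of alternating colors cross the annulus $\rho\le|x|\le R$, with value 1 if $R\le\rho$. Put

$$
\pi(R)=\pi_{\lambda_c}(r_0,R),\qquad \Pi(R)=R^2\pi(R).
$$

Sums over scales run over the powers of two that are at least $r_0$. We define $\xi(g)$ as the least such scale $R$ with $gR\,\Pi(R)\ge1$.

**Lemma 1** *For $r_0\le\rho\le R$,*
$$
c(R/\rho)^c\le\Pi(R)/\Pi(\rho)\le(R/\rho)^2,\qquad \Pi(R)\le CR^{1-c}.
$$

The proof is in Appendix A. The lemma gives $g\,\xi(g)\,\Pi(\xi(g))\asymp1$ for $g\le1$, and also the bounds on $\varepsilon_n$ in (2).

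Call $\lambda$ *$(t,\rho)$-flat* on a set if there
$$
t/2\le\lambda\le2t\quad\text{and}\quad|\lambda-t|\le\max\{A/\Pi(\rho),\ |t-\lambda_c|/2\}.
$$
Here $A$ is any fixed number, on which constants may depend. Call $\lambda$ *$\rho$-flat* if it is $(\lambda(x),\rho)$-flat on $B(x,100\rho)$ for every $x$. By Lemma 1, flatness passes to smaller scales.

The *minority color* is occupied if $t<\lambda_c$ and vacant otherwise. Put
$$
e_\rho(t)=\exp\big(-c\sqrt{\Pi(\rho)|t-\lambda_c|}\big),
$$
where $c$ may again change from line to line. For fixed $p>-1$,

$$
\int_0^\infty t^pe_\rho(t)\,dt\le C/\Pi(\rho).\tag{8}
$$

For a rectangle $Q$ containing $x$, let $T_Q(x,\rho)$ be the event that $\eta\cap Q\cap B(x,\rho)$ has two components that are adjacent to $x$ and leave $B(x,\rho-2)$.

**Lemma 2** *Let $\rho\ge r_0/8$, let $Q$ be a rectangle with sides at least $\rho$, and let $S$ be a square of side $\rho$. Let $\eta$ be Poisson on $Q$, with an intensity that is $(t,\rho)$-flat within distance $10\rho$ of $S$.*

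*(a) The probability of a minority path in $Q$ of diameter at least $\rho/1000$, within distance $\rho$ of $S$, is at most $Ct^2e_\rho(t)$.*

*(b) The number of components of diameter at least $\rho/4$ that meet $S$ has second moment at most $C$.*

*(c) $\int_{S\cap Q}P(T_Q(x,\rho))\,dx\le C\,\Pi(\rho)e_\rho(t)$. The same bound holds with the integrand replaced by its supremum over constant $(t,\rho)$-flat intensities.*

The proof is in Appendix B.

## 3 Convergence Rate Upper Bounds for Hölder Densities

In Sections 3.1 and 3.2, $\Omega$ is an axis-parallel square of large side $a$, and $\lambda$ is a continuous positive intensity on it.

### 3.1 An Exact Formula for the Effect of Non-uniformity

For a bounded functional $F$ with $F(\emptyset)=0$, define the *frozen mean* and the *defect* by
$$
\bar E_\lambda F=\int_\Omega\int_0^{\lambda(y)}E_tD_yF\,dt\,dy,\qquad G(F)=G(F;\lambda)=\bar E_\lambda F-E_\lambda F .
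$$
The frozen mean involves only constant intensities. The defect is linear in $F$ and vanishes for constant $\lambda$. The next formula is in the spirit of Hoeffding's covariance identity.

**Lemma 3** *With $\lambda_{[s,t]}=\min\{\max\{\lambda,s\},t\}$,*
$$
G(F)=\int_\Omega\int_\Omega\iint_{\lambda(x)<s<t<\lambda(y)}E_{\lambda_{[s,t]}}D_xD_yF\;ds\,dt\,dx\,dy.\tag{9}
$$

*Proof:* Applying (3) along $t\mapsto\lambda_{[0,t]}$ gives
$$
E_\lambda F=\int_0^\infty\int_{\lambda(y)>t}E_{\lambda_{[0,t]}}D_yF\,dy\,dt .
$$
Applying it along $s\mapsto\lambda_{[s,t]}$ gives
$$
E_tD_yF-E_{\lambda_{[0,t]}}D_yF=\int_0^t\int_{\lambda(x)<s}E_{\lambda_{[s,t]}}D_xD_yF\,dx\,ds .
$$
Substitute the second identity into the first. □

### 3.2 Overlapping Partition Approximations

Cutting $\Omega$ into disjoint cells creates an error along every cut. We remove this error by inclusion–exclusion. Define a signed measure on rectangles, and an approximation to $K$, by
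$$
\nu_\rho=\rho^{-2}\sum_{i,j=1}^2(-1)^{i+j}\int_{\mathbb R^2}\delta_{x+[0,i\rho]\times[0,j\rho]}\,dx,\qquad K_\rho(\eta)=\int K(\eta\cap Q)\,\nu_\rho(dQ).
$$
The *trace* of $\nu_\rho$ on a rectangle $W$ is its image under $Q\mapsto Q\cap W$, with the empty set discarded. It is a product of one-dimensional traces. On $[0,w]$ the one-dimensional trace is $\delta_{[0,w]}$ if $w\le\rho$, and otherwise it is
$$
\frac1\rho\int_\rho^{2\rho}\delta_{[0,u\wedge w]}\,du+\frac1\rho\int_0^{w-\rho}\big(\delta_{[u,(u+2\rho)\wedge w]}-\delta_{[u,u+\rho]}\big)\,du .
$$
This gives two properties.

- **(P1)** If the sides of $W$ are at most $\rho$, the trace is $\delta_W$.
- **(P2)** If they are at least $\rho$, the trace lives on rectangles with sides in $[\rho,2\rho]$. It is a probability measure at one corner plus an integral of differences of overlapping rectangles.

We always replace $\nu_\rho$ by its trace on the domain of $\eta$.

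Outside $T_Q(y,\rho/2)$ we have $D_yK(\eta\cap Q)=D_yK(\eta\cap Q\cap B(y,\rho/2))$. By (P1), the right side has the same $\nu_R$-integral for all $R\ge\rho$. Lemma 2(c) therefore gives

$$
\int_S|E_\lambda D_y(K_R-K_\rho)|\,dy\le C\,\Pi(\rho)e_\rho(t),\qquad R\ge\rho,\tag{10}
$$

for a square $S$ of side $\rho$ near which $\lambda$ is $(t,\rho)$-flat. This holds on any rectangular domain with sides at least $\rho$. For constant intensities the supremum may again be taken inside the integral.

Put $\Delta_{r_0}=K_{r_0}$ and $\Delta_\rho=K_\rho-K_{\rho/2}$ for $\rho>r_0$. By (P1), $K=\sum_{\rho<2a}\Delta_\rho$ on $\Omega$.

**Lemma 4** *There are functions $\kappa_\rho,\sigma_\rho$, independent of $\Omega$ and $\lambda$, with*
$$
|\kappa_\rho(t)|\le C\rho^{-2}te_\rho(t),\qquad|\sigma_\rho(t)|\le C\rho^{-1}te_\rho(t),
$$
*such that for $\rho<2a$*
$$
\Big|\bar E_\lambda\Delta_\rho-\int_\Omega\kappa_\rho(\lambda)-\int_{\partial\Omega}\sigma_\rho(\lambda)\Big|\le C+\frac{C\,\Pi(\rho)}\rho\int_{\partial\Omega}\int_{J(y)}e_\rho(t)\,dt\,dy.\tag{11}
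$$
*Here $J(y)$ is the range of $\lambda$ on $\Omega\cap B(y,2\rho)$.*

*Proof:* The function $E_tD_y\Delta_\rho$ obeys the bound in (10). For $\rho=r_0$ this follows from the remark after (4). The function equals a constant $m(t)$ when $y$ is farther than $2\rho$ from $\partial\Omega$. When $y$ is at distance $u\le2\rho$ from one side and farther than $2\rho$ from the others, it equals some $m(u,t)$. Define
$$
\kappa_\rho(t)=\int_0^tm(\tau)\,d\tau,\qquad\sigma_\rho(t)=\int_0^t\int_0^{2\rho}\big(m(u,\tau)-m(\tau)\big)\,du\,d\tau .
$$
The remaining points $y$ are covered by boundedly many squares of side $\rho$, and contribute $O(1)$ by (8) and (10). In the boundary strips, replace $\lambda(y)$ by its value at the nearest boundary point. The error is at most the last term of (11).

For constant intensity $t$ and $a>4\rho$ we have $E_t\Delta_\rho=\kappa_\rho(t)a^2+4\sigma_\rho(t)a+c(t)$. By (P2), $E_tK_\rho\to1$ as $t\to\infty$, for every $a$. So $\kappa_\rho$ and $\sigma_\rho$ vanish at $\infty$ as well as at $0$. Integrating (10) from $0$ if $t<\lambda_c$, and from $\infty$ otherwise, gives their bounds. □

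Put $\kappa=\sum_\rho\kappa_\rho$ and $\sigma=\sum_\rho\sigma_\rho$. By (11), $\kappa(t)=\lim_{a\to\infty}a^{-2}E_tK$ is the mean number of components per unit area.

The next two lemmas bound the defect at small and at large scales.

**Lemma 5** *If $R\le a$, $\lambda$ is $R$-flat and $|\log\lambda(x)-\log\lambda(y)|\le(h|x-y|)^\beta$, then*
$$
|G(K_R)|\le C\sum_{\rho\le R}(h\rho)^{2\beta}\rho^{-2}\,\Pi(\rho)^2\int_\Omega\lambda^2e_\rho(\lambda).
$$

*Proof:* Apply (9) to $K(\eta\cap Q)$ for each rectangle $Q$ in the trace of $\nu_R$. Let $t_Q$ be a value of $\lambda$ on $Q$. All the intensities $\lambda_{[s,t]}$ that occur are $(t_Q,R)$-flat.

Suppose $\rho<|x-y|\le2\rho$. By (4), $D_xD_yK\ne0$ requires both $T_Q(x,\rho/4)$ and $T_Q(y,\rho/4)$, which are independent events. Cover these pairs by $C(R/\rho)^2$ products of squares of side $\rho/4$. For each product, $(s,t)$ ranges over an area of at most $Ct_Q^2(h\rho)^{2\beta}$. For fixed $(s,t)$, the integral over $x,y$ is at most $C\,\Pi(\rho)^2e_\rho(t_Q)$ by Lemma 2(c).

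For $|x-y|\le r_0$ use $E|D_xD_yK|\le Ce^{-ct_Q}$. Now sum over $\rho$ and integrate against $|\nu_R|$. □

For $\rho\le R$, call a component *large* if its diameter exceeds $R/4$, and let $N(Q)$ count the large components of $\eta\cap Q$. Put
$$
\mathcal E(x)=\rho^{-2}\int_{\Omega\cap B(x,10R)}\lambda e_\rho(\lambda),\qquad\mathcal N(x)=1+\sup_QE_\lambda N(Q),
$$
where $Q$ ranges over axis-parallel rectangles in $\Omega\cap B(x,10R)$ with sides at least $R$.

**Lemma 6** *If $\lambda$ is $\rho$-flat and $\rho\le R\le a/10$, then, with $C$ independent of $R/\rho$,*
$$
|E_\lambda(K-K_R)|\le C+CR^{-2}\int_\Omega\min\{\mathcal E,\mathcal N\}.
$$

*Proof:* Count the components that are not large by their leftmost points. Given $\eta$, whether $y$ is such a point for $\eta\cap Q$ depends only on the intersection of $Q$ with the square of side $R$ centered at $y$. By (P1),
$$
K-K_R=N(\Omega)-\int N(Q)\,\nu_R(dQ).
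$$

Divide $Q$ into equal cells with sides between $\rho/20$ and $\rho/10$. Call a cell *bad* if the block formed by it and its neighbors contains a minority path for $\eta\cap Q$ of diameter $\rho/1000$. Here $t$ is the value of $\lambda$ at the center of the cell.

A large component can meet a good cell only if $t\ge\lambda_c$. In that case occupied paths cross the thin rectangles of the block lengthwise. So the component is the only large one meeting the cell, and it meets all the neighboring cells. It follows that all large components but one meet a bad cell.

By Lemma 2(a,b) and the Cauchy–Schwarz inequality, the bad cells in $B(x,10R)$, and the large components meeting them, have expected number at most $C\mathcal E(x)$. If $\lambda-\lambda_c$ keeps its sign on this disc and no cell is bad, then $N(Q)=1\{\lambda(x)\ge\lambda_c\}$. If it vanishes there, then $\mathcal E(x)\ge c$. In both cases, for $Q\subset B(x,10R)$,
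$$
\big|E_\lambda N(Q)-1\{\lambda(x)\ge\lambda_c\}\big|\le C\min\{\mathcal E(x),\mathcal N(x)\}.
$$
By (P2) the indicators cancel in the $\nu_R$-integral, except at one corner.

Finally, consider the large components of $\Omega$ that meet a bad cell within distance $R$ of $x$. Their expected number is at most $C\mathcal E(x)$, and also at most $\mathcal N(x)$. Integrating over $x$ bounds $E_\lambda N(\Omega)$. □

### 3.3 Mean and r.m.s. Convergence Rates

We pass from Poisson samples to samples of fixed size by convexity.

**Lemma 7** *Let $f\in\mathcal F(\beta,L,f_0)$ and $\ell(v)=EL_\gamma(\mathcal P_v)$. Then*
$$
|EL_\gamma(\mathcal X_n)-\ell(n)|\le C\,|\ell(n+\sqrt n)+\ell(n-\sqrt n)-2\ell(n)|+Cn^{\alpha-1}.
$$

*Proof:* By (4), $D_xD_yK$ is negative only if $x$ and $y$ are adjacent and have no common neighbor. By (5), the second difference of $m\mapsto EL_\gamma(\mathcal X_m)$ is thus at least $-C\int r^{\gamma+1}e^{-cmr^2}dr=-Cm^{\alpha-2}$ for $m\ge1$. For large $C'$ the sequence $u_m=EL_\gamma(\mathcal X_m)-C'm^\alpha$ therefore has $d_m:=u_{m+2}-2u_{m+1}+u_m\ge0$ for all $m\ge0$.

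Let $N_v$ be Poisson with mean $v$ and put $U(v)=Eu_{N_v}$, so that $U''(v)=Ed_{N_v}$. We have $U(n)-u_n=\sum_mw_md_m$, where $w_m$ is $E(N_n-m-1)_+$ for $m\ge n-1$ and $E(m+1-N_n)_+$ otherwise. In both cases
$$
w_m\le E[(N_n-n);\,N_n>m]=nP(N_n=m).
$$
Hence $0\le U(n)-u_n\le nU''(n)$.

For $0\le h\le\sqrt n$ we have $P(N_n=m)\le C[P(N_{n+h}=m)+P(N_{n-h}=m)]$. Taylor's formula then gives
$$
nU''(n)\le C[U(n+\sqrt n)+U(n-\sqrt n)-2U(n)].
$$
The lemma follows because $EN_v^\alpha=v^\alpha+O(v^{\alpha-1})$. □

Define
$$
b_\gamma=\gamma2^{\gamma-1}\int_0^\infty\kappa(t)t^{-\alpha-1}dt,\qquad s_\gamma=\gamma2^{\gamma-1}\int_0^\infty\sigma(t)t^{-\alpha-1/2}dt,
$$
and let $I_n(f)$ denote the sum of the first two terms on the right of (1).

**Proposition 1** *Let $0<\gamma<2$, and let $R_n$ be the least scale with $(R_n/\sqrt n)^\beta\,\Pi(R_n)\ge1$. Uniformly over $f\in\mathcal F(\beta,L,f_0)$,*
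$$
\big|n^{-\alpha}EL_\gamma(\mathcal X_n)-I_n(f)\big|\le Cn^{-\beta}\sum_{\rho\le R_n}\rho^{2\beta}\pi(\rho).\tag{12}
$$
*The right side is $O(n^{-\beta})$ for $\beta\le1/2$ and $O(n^{-3\beta/(2\beta+2)})$ for $\beta>1/2$. For $\beta=1$ it is of order $\varepsilon_n$.*

*Proof:* Take $\lambda=\lambda_r$ and put $\delta_n=n^{-(1+\beta)/2}\log^5n$. By Lemma 1, $\delta_n$ is of smaller order than the right side of (12).

Fix $t$ and a point of $\partial[0,1]^2$. The values of $r$ for which $t\in J(y)$ satisfy $r\asymp\sqrt{t/n}$ and have logarithmic measure at most $C(\rho\sqrt{t/n})^\beta$. By (8), the last term of (11) has average $\langle\cdot\rangle$ at most $Cn^{-(1+\beta)/2}\rho^{\beta-1}$. The integrals of $\kappa_\rho$ and $\sigma_\rho$ with $\rho\ge2a$ add up to $O(1)$. Summing Lemma 4 over scales and using (6) and (7), we get

$$
n^{-\alpha}EL_\gamma(\mathcal P_n)=I_n(f)-\langle G(K)\rangle+O(\delta_n).\tag{13}
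$$

Summing only over $\rho>R$, where $R\le n^{1/2-c}$, we get

$$
|\langle\bar E_\lambda(K-K_R)\rangle|\le CR^{-2}/\Pi(R)+C\delta_n.\tag{14}
$$

Now let $R=R_n$, which lies between $cn^c$ and $Cn^{1/2-c}$. Over a distance $CR$ the oscillation of $\log\lambda_r$ is at most $Ct^{\beta/2}/\Pi(R)$, and $t\le C\log^4n$. So $\lambda_r$ is $R$-flat for large $n$.

Lemma 5 with $h=Cr$, together with (7) and (8), bounds $\langle|G(K_R)|\rangle$ by the right side of (12). Lemma 6 with $\rho=R$, together with (14), bounds $|\langle G(K-K_R)\rangle|$ by $CR^{-2}/\Pi(R)+C\delta_n$. Here $R^{-2}/\Pi(R)\asymp n^{-\beta}R^{2\beta}\pi(R)$. This proves (12) for $\mathcal P_n$, and Lemma 7 transfers it to $\mathcal X_n$.

For $\beta\le1/2$ the sum in (12) is bounded, since $\pi(\rho)\le C\rho^{-1-c}$. For $\beta>1/2$ use $\Pi(\rho)\le C\min\{\rho,(\sqrt n/\rho)^\beta\}$ for $\rho\le R_n$. For $\beta=1$ the sum is of order $\Pi(R_n)\asymp n\varepsilon_n$. □

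**Corollary 1** *Let $0<\gamma<2$ and $1/2\le\beta\le1$. Then*
$$
\sup_{f\in\mathcal F(\beta,L,f_0)}\Big[E\Big|\frac{L_\gamma(\mathcal X_n)}{b_\gamma n^\alpha}-\int f^\alpha\Big|^2\Big]^{1/2}\le Cn^{-1/2}.
$$

*Proof:* The bias is $O(n^{-1/2})$ by Proposition 1. Adding a point to $\mathcal X_{n-1}$ changes the count in (5) by at most 4, and does so with probability at most $Ce^{-cnr^2}$. By Minkowski's inequality, the change in $L_\gamma$ has $\mathcal L_2$-norm at most $Cn^{-\gamma/2}$. The Efron–Stein inequality gives $\operatorname{Var}L_\gamma\le Cn^{1-\gamma}=Cn^{2\alpha-1}$. □

## 4 Convergence Rate Lower Bounds

We now treat a single straight front. For $g>0$ and a unit vector $v$, let $\lambda(x)=\lambda_c\exp(g\,v\cdot x)$ on the whole plane. Let $C(x)$ be the component of $x$ in $\eta\cup\{x\}$. The density of components at $x$ is $\lambda(x)E_\lambda[1/|C(x)|]$. It has the form $k_g(v\cdot x)$, where $k_g$ does not depend on $v$. Define

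$$
\Psi(g)=g\int_{-\infty}^\infty\big[\kappa(\lambda_ce^{gs})-k_g(s)\big]\,ds,\qquad\Psi(0)=0.\tag{15}
$$

Thus $\Psi(g)/g$ is the deficit of components per unit length of front.

Let $\Omega=[-a/2,a/2]^2$, and let $l_a$ be the length of its chord $v\cdot x=0$. Write $[A]=\lim_{a\to\infty}gA/l_a$, using the upper limit in upper bounds. In place of (7) we have $[\int_\Omega h(\lambda)]=\int h(t)\,dt/t$.

**Proposition 2** *For every $v$ we have $\Psi(g)=[G(K)]$. Moreover $\Psi(g)\asymp g/\xi(g)$ for all small $g$.*

*Proof:*

*Identification.* By the Mecke formula, $E_\lambda K=\int_\Omega\lambda(x)E[1/|C_\Omega(x)|]\,dx$, with components taken in $\Omega$. On a strip $|v\cdot x|\le h$ the integrand tends to $k_g(v\cdot x)$ as the distance from $x$ to $\partial\Omega$ grows. The region $v\cdot x<-h$ contributes at most the integral of $\lambda$ over it. In the region $v\cdot x>h$, all components but one pass next to an empty cell of side about $1/2$, so this region contributes at most $1+C\int e^{-c\lambda}$. Letting $h\to\infty$ gives $[E_\lambda K]=g\int k_g$.

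In Lemma 4, the boundary integral and the error are $O(1+a/\rho)$. For fixed $\rho$ they are $o(a)$, because $\lambda$ is close to $0$ or $\infty$ on most of $\partial\Omega$. Hence $[\bar E_\lambda K]=\int\kappa(t)\,dt/t$, and so $\Psi(g)=[G(K)]$. In the same way $|[\bar E_\lambda(K-K_R)]|\le CR^{-2}/\Pi(R)$.

*Upper bound.* Put $\xi=\xi(g)$. The intensity is $\xi$-flat, so Lemmas 5 and 6 give
$$
|\Psi(g)|\le Cg^2\sum_{\rho\le\xi}\Pi(\rho)+C\xi^{-2}/\Pi(\xi)\le Cg/\xi .
$$

*Lower bound.* Take $v=(1,0)$. By (4), the integrand of (9) is nonnegative for $|x-y|>2$, and is at least $-e^{-c\lambda(x)}$ otherwise. Its negative part contributes at most $Cg^2\int_\Omega\lambda^2e^{-c\lambda}\le Cga$. Up to this error, $G(K)$ is at least the part of (9) with $s<\lambda_c<t$.

Let $\eta_0,\zeta_-,\zeta_+$ be independent Poisson processes with intensities $\lambda\wedge\lambda_c$, $(\lambda_c-\lambda)_+$ and $(\lambda-\lambda_c)_+$. Put $\eta_\pm=\eta_0\cup\zeta_\pm$ and $\eta_1=\eta_0\cup\zeta_-\cup\zeta_+$. Then $\eta_-$ is critical and $\eta_+$ has intensity $\lambda$. By (3), the part of (9) just selected is the mean of
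$$
\mathcal D=K(\eta_1)-K(\eta_-)-K(\eta_+)+K(\eta_0).
$$
Let $\mathcal Z_i$ be the cycle space mod 2 of the graph on $\eta_i$. The number of components equals vertices minus edges plus the dimension of the cycle space. Since $\mathcal Z_-\cap\mathcal Z_+=\mathcal Z_0$,
$$
\mathcal D=\dim\big(\mathcal Z_1/(\mathcal Z_-+\mathcal Z_+)\big)-\#\{\text{edges from }\zeta_-\text{ to }\zeta_+\}.
$$
The last term has mean $O(g^2a)$.

Measure lengths in units of $M\xi$, where $M$ is a large constant. Place $ca/(M\xi)$ disjoint squares of side 12 with centers on the line $x_1=0$. In coordinates centered at one of them, ask for paths within distance $1/10$ of the following four polygonal lines:

1. $(-3,0),(4,0),(4,2),(-3,2)$, vacant for $\eta_-$;
2. $(3,1),(-4,1),(-4,-1),(3,-1)$, occupied for $\eta_-$;
3. $(-2,-\frac12),(-2,\frac52)$, vacant for $\eta_+$;
4. $(2,-\frac32),(2,\frac32)$, occupied for $\eta_+$.

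Lines 1 and 2 are disjoint. By the critical crossing estimates (Appendix A.1) and independence, both paths exist with probability at least some $c_0>0$ independent of $M$. Near lines 3 and 4 we have $|\lambda-\lambda_c|\ge cM/\Pi(\xi)$. By Lemma 2(a), these two paths exist except with probability $CM^2e^{-c\sqrt M}$. Fix $M$ so that all four exist with probability at least $c_0/2$.

On this event, paths 1 and 3 meet at a point $p$ near $(-2,0)$ and at a point $q$ near $(-2,2)$. For a cycle of $\eta_1$, let $\varphi$ be the difference mod 2 of its winding numbers about $p$ and $q$. Edges lie in the occupied set, so $\varphi$ vanishes on $\mathcal Z_-$ by path 1 and on $\mathcal Z_+$ by path 3.

Paths 2 and 4 give a cycle of $\eta_1$ that surrounds $p$ but not $q$, and on this cycle $\varphi=1$. On the cycles built in other squares $\varphi=0$. So the cycles of the successful squares are linearly independent modulo $\mathcal Z_-+\mathcal Z_+$.

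Hence $G(K)\ge ca/\xi-Cga$. Since $g\xi\asymp1/\Pi(\xi)\to0$, the lower bound follows. □

## 5 Exact Asymptotics for Lipschitz Densities

**Proposition 3** *Let $0<\gamma<2$ and let $f$ be a positive Lipschitz density on $[0,1]^2$. Then (1) holds, with $\Psi$ given by (15). If $f$ is not constant, then for all large $n$*
$$
c_f\,\varepsilon_n\le I_n(f)-n^{-\alpha}EL_\gamma(\mathcal X_n)\le C_f\,\varepsilon_n,
$$
*where $c_f$ and $C_f$ are positive.*

*Proof:* Put $\xi=\xi(n^{-1/2})$, so that $\varepsilon_n\asymp\Pi(\xi)/n\asymp\xi^{-2}/\Pi(\xi)$. By Rademacher's theorem, $f$ is differentiable at almost every $z$. At such a point let $v(z)$ be the direction of $\nabla f$, and put
$$
g(z)=\sqrt{\lambda_c/n}\;|\nabla f(z)|\,f(z)^{-3/2}.
$$
By (13) we must evaluate $\langle G(K)\rangle$. Fix a large power of two $M$, put $\rho=\xi/M$ and $R=M\xi$, and write
$$
K=K_\rho+(K-K_R)+(K_R-K_\rho).
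$$
We let $n\to\infty$ first and then $M\to\infty$.

*Small scales.* Lemmas 5 and 1 give $\langle|G(K_\rho)|\rangle\le C\,\Pi(\rho)/n\le CM^{-c}\varepsilon_n$.

*Large scales.* By (14), the frozen mean of $K-K_R$ contributes at most $CM^{-2}\varepsilon_n+o(\varepsilon_n)$. For the true mean we use Lemma 6 with flatness scale $\xi$. By (7) it suffices to control
$$
V_n(z)=\varepsilon_n^{-1}R^{-2}\int\min\{\mathcal E,\mathcal N\}\,t^{-\alpha-1}\,dt .
$$
For fixed $z$ and $|w|\le10R$, the map $t\mapsto\lambda_r(x+w)$ has logarithmic derivative $1+o(1)$. So (8), applied to $\mathcal E$, gives $V_n(z)\le C$ for all large $n$, with $C$ independent of $z$ and $M$. The range $|t-\lambda_c|\ge CM/\Pi(\xi)$ contributes only $Ce^{-c\sqrt M}$.

We claim that in the remaining range of $t$, and for large $n$, we have $\mathcal N\le C_z\sqrt M$ at each point of differentiability $z$. On $B(x,10R)$ the intensity differs from an affine function by $o(1/\Pi(\xi))$. If $\nabla f(z)=0$, it is $(t,R)$-flat with $A=1$, and Lemma 2(b) gives $\mathcal N\le C$.

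Otherwise, consider the strip of width $\sqrt M\xi$ around the line on which the affine function equals $\lambda_c$. Outside the strip, $|\lambda-\lambda_c|\ge c_z\sqrt M/\Pi(\xi)$. With the cells of Lemma 6, the large components of a rectangle $Q$ are of three kinds.

- Some meet a bad cell outside the strip. Their expected number is at most $CM^2\exp(-c_zM^{1/4})$.
- Some meet cells outside the strip, but only good ones. Such a component meets every cell on the supercritical side, so there is at most one.
- The others stay within one cell of the strip. Each meets one of boundedly many segments across the strip. These segments are covered by $C\sqrt M$ cells, so Lemma 2(b) bounds the expected number by $C\sqrt M$.

This proves the claim, and gives $\limsup_nV_n(z)\le C_zM^{-1/2}$. By Fatou's lemma and dominated convergence,
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ \varepsilon_n^{-1}|\langle G(K-K_R)\rangle|=0 .
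$$

*Intermediate scales.* Let $Y_Q=K(\eta\cap Q)-K_\rho(\eta\cap Q)$. Since $2\rho\le R$, (P1) gives $K_R-K_\rho=\int Y_Q\,\nu_R(dQ)$. For intensities $\lambda,\lambda'$ that are $(t,R)$-flat on $Q$,

$$
|G(Y_Q;\lambda)-G(Y_Q;\lambda')|\le C_M\,\Pi(\xi)\,e_\xi(t)\sup_Q|\lambda-\lambda'|.\tag{16}
$$

Here the flatness constant and the constant in $e_\xi$ may depend on $M$. For the true means, (16) follows from (3) and from (10) on the domain $Q$. For the frozen means it follows from (10) with the supremum inside the integral.

Taking $\lambda'$ constant gives $|G(Y_Q;\lambda_r)|\le C_Mte_\xi(t)$. So rectangles within $2R$ of $\partial\Omega$ contribute $o(\varepsilon_n)$ to the average. The others contribute $\langle\int\Theta(x;\lambda_r)\,dx\rangle$, where
$$
\Theta(x;\lambda)=R^{-2}\sum_{i,j=1}^2(-1)^{i+j}\,G\big(Y_{x+[0,iR]\times[0,jR]};\lambda\big).
$$

Fix a point of differentiability $z$, and let $t=\lambda_c+u/\Pi(\xi)$ with $u$ fixed. On $B(x,10R)$, the intensity $\lambda_r(y)$ differs from $t\exp(g(z)\,v(z)\cdot(y-x))$ by $o(1/\Pi(\xi))$. By (16), this replacement changes $\Theta$ by $o(\xi^{-2})$. Both versions are bounded by $C_M\xi^{-2}te_\xi(t)$. Dominated convergence in $(z,u)$, applied to (7), gives

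$$
\langle G(K_R-K_\rho)\rangle=\frac{\gamma2^{\gamma-1}}{\lambda_c^\alpha}\int f^\alpha\,\Psi_{M,n}(g(z),v(z))\,dz+o(\varepsilon_n),\tag{17}
$$

where
$$
\Psi_{M,n}(g,v)=\int_0^\infty\Theta\big(0;\,y\mapsto te^{g\,v\cdot y}\big)\,\frac{dt}t .
$$

*Identification of the limit.* For the exponential intensity of Section 4 we have $\Psi_{M,n}(g,v)=[G(K_R-K_\rho)]$, while $\Psi(g)=[G(K)]$ by Proposition 2. For $g=g(z)>0$ this intensity is $\xi$-flat. The small-scale and large-scale estimates above therefore apply to it, with $[\cdot]$ in place of $\langle\cdot\rangle$. They show that
$$
\varepsilon_n^{-1}\,|\Psi_{M,n}(g(z),v(z))-\Psi(g(z))|
$$
is bounded for large $n$ by a constant independent of $z$ and $M$, and has upper limit at most $CM^{-c}+C_zM^{-1/2}$. If $g(z)=0$, both terms vanish. Letting $M\to\infty$ in (17) proves (1) for $\mathcal P_n$.

The argument is unchanged for $\mathcal P_{n'}$ with $n'/n\to1$, if $\xi$ and $g(z)$ are still defined from $n$. Hence the second difference in Lemma 7 is $o(n^\alpha\varepsilon_n)$, and (1) holds for $\mathcal X_n$.

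If $f$ is not constant, then $|\nabla f|$ is bounded below on a set of positive measure. The last assertion now follows from Proposition 2 and Lemma 1. □

### 5.1 Discussion

1. For uniform $f$ the defect vanishes, so (13) and Lemma 7 leave a remainder $O(n^{-1}\log^5n)$ after $I_n(f)$. For every other positive Lipschitz density the remainder is polynomially larger. Non-uniformity does slow the convergence of the mean, as [1] suggested, but the effect appears only after the boundary term.

2. For non-constant $f$ the remainder is $o(n^{-1/2})$ but not $O(n^{-1})$. So the bias has no expansion in powers of $n^{-1/2}$ beyond the boundary term, even when $f$ is analytic.

3. For $d=2$, Proposition 7 of [1] bounds the risk of every estimator below by $cn^{-2\beta/(2\beta+1)}$. Its test densities tend uniformly to 1, so the bound holds on $\mathcal F(\beta,L,f_0)$. The condition $\beta\ge1/2$ in Corollary 1 therefore cannot be relaxed for any estimator.

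4. If $\pi(R)=R^{-5/4+o(1)}$, then $\xi(g)=g^{-4/7+o(1)}$ and $\Psi(g)=g^{11/7+o(1)}$. Conversely, by (2), the exponent of the remainder determines the four-arm exponent.

## 6 Conclusion

For positive Lipschitz densities on the square, we have identified the leading effect of the density gradient on the mean of the MST functional. It comes from the fronts along which Kruskal's algorithm is critical. The proof uses planar duality, the lower bound on $f$, and the representation (5), which is special to spanning trees. It does not cover higher dimensions, vanishing densities, tours or matchings. The numerical exponent $11/14$ remains conditional on the value of the four-arm exponent for discs.

## A Appendix: Near-critical Disc Percolation

### A.1 Inputs

We use the Harris–FKG and Poincaré inequalities and the Mecke formula [17], the BK–Reimer inequality for Poisson processes [20], and the Markov property at stopping sets [21]. We also use three further results.

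- At $\lambda_c$, the probability of an occupied crossing of a large rectangle of fixed shape stays bounded away from 0 and 1 [18].
- For every $k\ge1$ there is a universal increasing homeomorphism $\psi_k$ of $[0,1]$ with the following property. For any symmetric, positively associated bond percolation on $\mathbb Z^2$, the probability of crossing a $kR\times R$ rectangle the long way is at least $\psi_k$ of the probability of crossing it the short way [19, Theorem 1]. This applies to either color: open the edges of a fine lattice that have that color, and let the mesh tend to zero.
- If an algorithm determines a $\{0,1\}$-valued function $h$ of independent variables by querying them one at a time, then $\operatorname{Var}h\le\sum_iP(i\text{ is queried})\,P(\text{resampling }i\text{ changes }h)$ [22, 24].

Fix a small $\epsilon_0>0$. Let $I(R)=[t_-(R),t_+(R)]$ be the set of $t$ such that, at every dyadic scale $16\le\rho\le R$, each color crosses a $\rho\times3\rho$ rectangle the short way with $P_t$-probability at least $\epsilon_0$. This interval contains $\lambda_c$. If $\lambda\ge t_+(R)$, a Peierls argument at a scale where the vacant probability is at most $\epsilon_0$ gives

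$$
P_\lambda\big(B(x,R)\text{ meets a vacant path of diameter }D\big)\le Ce^{-cD/R}.\tag{18}
$$

The same holds for occupied paths if $\lambda\le t_-(R)$.

Call $\lambda$ *$R$-critical* if its values lie in $I(R)$. A *tube* is a strip made from a chain of rectangles of bounded aspect ratio. Suppose $\lambda$ is $R$-critical and the tube has $k$ rectangles of size at most $CR$. By FKG, each color traverses it with probability at least $c^k$. In particular, a path of one color joins radius $\rho$ to radius $R$ with probability at most $C(\rho/R)^c$.

The boundary of the occupied set consists of disjoint simple curves, called *interfaces*. Four alternating paths cross an annulus exactly when at least four interface arcs do. The number of arcs crossing an annulus of fixed modulus and size at most $CR$ has bounded mean. Indeed, distinct occupied crossing components occur disjointly, so the BK inequality applies. This bound also holds for any smaller intensity.

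### A.2 Attaching Paths to Interfaces

**Lemma 8** *Let $F$ be the event that a chain of adjacent Poisson points in a region $V$ leads from a set $X_0$ to a set $X\subset V$ on which the intensity is at least $c$. Suppose that on $F_0\setminus F$ the points $x\in X$ whose insertion produces $F$ fill an area of at least $c$. Then $P(F_0)\le CP(F)$.*

*Proof:* A chain can be stopped at its first point in $X$. So at most one point of $\eta\cap X$ is indispensable for $F$. By the Mecke formula, $c^2P(F_0\setminus F)$ is at most the expected number of such points, which is at most $P(F)$. □

An *exploration* starts from a circle or circular arc $\Sigma$. It follows some of the interfaces that meet $\Sigma$ until they leave a given domain. Let $\Gamma$ be the union of the arcs followed. The exploration reveals $\eta$ on the closed 1-neighborhood $\mathcal S$ of $\Sigma\cup\Gamma$, which is a stopping set. Away from $\Sigma$, every revealed disc touches $\Gamma$.

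**Lemma 9** *Let $\mathcal T$ be a tube determined by an exploration. Suppose that:*

- *$\mathcal T$ is farther than 20 from $\Sigma$ and from the ends of the arcs of $\Gamma$, and its start is farther than 20 from $\Gamma$;*
- *every path traversing $\mathcal T$ meets $\Gamma$;*
- *a path from the start, within the 10-neighborhood of $\mathcal T$, can first meet $\Gamma$ only from the side of color $\chi$.*

*If $\chi$ is occupied, suppose also that $\lambda\ge c$. Then, given the exploration, a path of color $\chi$ in this neighborhood joins the start to $\Gamma$ with probability at least $c\,P_\lambda(\chi\text{ traverses }\mathcal T)$.*

*Proof:* Let $\eta'$ consist of the unrevealed points and an independent sample in $\mathcal S$. It is Poisson with intensity $\lambda$ and independent of the exploration. Suppose $\chi$ traverses $\mathcal T$ in $\eta'$.

If $\chi$ is vacant, stop the path when it first meets a revealed disc. The stopping point lies on $\Gamma$, since otherwise a chord of that disc would continue the path to the occupied side of $\Gamma$. Up to that point the path is vacant for $\eta$.

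If $\chi$ is occupied, follow the chain of centers up to the first one, $z$, at distance $d\le3$ from $\Gamma$. Then $d>1$, and all centers so far belong to $\eta$. Let $p\in\Gamma$ be nearest to $z$, and put $w=(z-p)/d$. The segment from $z$ reaches $p$ from the occupied side. So some revealed center $y$ satisfies $|y-p|=1$ and $(y-p)\cdot w\ge0$.

If $d\le\sqrt3$, then $z$ is adjacent to $y$. Otherwise every point of the disc $B(p+1.3w,\,0.2)$ is at distance at least $1.1$ from $\Gamma$ and is adjacent to both $z$ and $y$. Apply Lemma 8 to the unrevealed points within distance 6 of $\mathcal T$, taking $X$ to be the locations adjacent to a revealed point. □

A *hook of size $s$ about $z$* is the annulus $s\le|x-z|\le2s$ with a quarter sector removed. For $z$ on the boundary of the explored domain, we remove the sector pointing away from the domain. The hook is then a tube that enters the domain on one side of $z$ and leaves on the other.

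Let $\mathcal C_R$ be the event of an occupied left–right crossing of $[-R,R]^2$. Put $Z_R=[-R/2,R/2]^2$ and $\Pi_t(R)=R^2\pi_t(r_0,R)$.

**Lemma 10** *Let $r_0$ be large enough.*

*(a) If $\lambda$ is $R$-critical, $r_0\le r\le\rho\le R$ and $M\ge1$, then $\pi_\lambda(r,\rho/M)\,\pi_\lambda(M\rho,R)\le C_M\,\pi_\lambda(r,R)$.*

*(b) If $R\ge r_0$ and $t\in I(R)$, then $\int_{Z_R}E_tD_y1_{\mathcal C_R}\,dy\ge c\,\Pi_t(R)$.*

Taking $\rho=r$ or $\rho=R$ in (a) shows that changing a radius by a bounded factor changes $\pi_\lambda$ by a bounded factor.

*Proof:*

*Separation.* Call a radius $s\le R$ *separated* if the interface arcs crossing from radius $s/2$ to radius $s$ end at mutual distances at least $\theta s$. We claim that this fails with probability at most $C\theta^c$, provided $\theta s$ is large.

Cover the circle of radius $s$ by boundedly many discs $B(z_0,s/20)$ with centers on it. Let $U=B(z_0,s/4)\cap B(0,s)$, and let $\Sigma$ be the part of $\partial U$ inside $B(0,s)$. Explore only the $j$-th interface starting from $\Sigma$. Suppose it leaves $U$ at a point $z\in B(z_0,s/10)$. It then cuts $U$ into two parts, one on its occupied side and one on its vacant side.

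Apply Lemma 9 to hooks about $z$ that start on a given side, with the color of that side. Use $c\log(1/\theta)$ well-spaced sizes between $2\theta s$ and $s/100$. These trials are conditionally independent, so one succeeds except with probability $C\theta^c$. The resulting path and $\Gamma$ separate $\Sigma$ from the part of the circle within $\theta s$ of $z$ on that side. No other crossing interface can end there.

Sum over the two sides and over $j$, using the bound on the mean number of crossing arcs. This proves the claim. The same proof applies to arcs arriving from radius $2s$.

*Recursion.* Given $\epsilon>0$, choose $\theta$ and then $r_0$ so that the failure probability is at most $\epsilon$. Put $\rho_k=4^{-k}\rho$. Let $q_k$ be the probability that four arcs cross from $r$ to $\rho_k$ and that $\rho_k$ is separated. At the first $k$ with $\rho_k<4r$, put $q_k=1$ and stop. By independence,
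$$
\pi_\lambda(r,\rho_k)\le q_k+\epsilon\,\pi_\lambda(r,\rho_{k+1}).
$$
Starting at the least $k_0\ge1$ with $4^{k_0}\ge M$, we get $\pi_\lambda(r,\rho/M)\le C_M\sum_{k\ge k_0}\epsilon^kq_k$. In the same way $\pi_\lambda(M\rho,R)\le C_M\sum_{l\ge k_0}\epsilon^lq_l'$, where $q'_l$ refers to the radius $4^l\rho$.

*Extension.* We show that

$$
\pi_\lambda(r,R)\ge c(\theta)\,c_1^{k+l}\,q_kq'_l,\tag{19}
$$

with $c_1$ independent of $\theta$. Taking $\epsilon=c_1/2$ then proves (a).

Explore all interfaces from radius $r$ up to radius $\rho_k$. Suppose at least four arrive, with ends at mutual distances at least $\theta\rho_k$. Take four consecutive arcs of the circle between these ends. Each arc borders a component of the annulus minus $\Gamma$. All of $\Gamma$ faces that component with the same color, and the four colors alternate.

About the counterclockwise end of each arc place a hook of size $\theta\rho_k/100$ that enters through that arc. Prolong the four hooks outward by disjoint tubes. After a number of rectangles depending only on $\theta$, these tubes can be taken to be four fixed sectors, which need $Ck$ more rectangles to reach radius $\rho$. Do the same from the outside, and let tubes of matching colors cross at radius $\rho$. For a terminal index, simply run the tubes to the boundary circle.

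Now apply Lemma 9 to each tube, FKG to each matching pair, and independence to the four pairs. Each path that reaches $\Gamma$ continues along $\Gamma$ to the boundary circle. This proves (19).

*Pivotal points.* For bounded $R$, (b) is immediate. Otherwise use the same construction around $x\in Z_{R/2}$, and send the occupied tubes to the left and right sides of $[-R,R]^2$ and the vacant tubes to the top and bottom. This succeeds with probability at least $c\,\pi_t(r_0,R)$.

Put $B=B(x,r_0+2)$. On this event $\eta\setminus B\notin\mathcal C_R$. Inserting one uniform point in each empty cell of side $1/2$ meeting $B(x,r_0)$ produces $\mathcal C_R$. The law of the filled configuration has bounded density with respect to $P_t$. Hence
$$
P_t(\eta\in\mathcal C_R,\ \eta\setminus B\notin\mathcal C_R)\ge c\,\pi_t(r_0,R).
$$
Since $B$ is empty with probability at least $c$, the Poincaré inequality in $B$ gives
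$$
t\int_BE_tD_y1_{\mathcal C_R}\,dy\ge E_t\operatorname{Var}(1_{\mathcal C_R}\mid\eta\setminus B)\ge c\,\pi_t(r_0,R).
$$
Integrating over $x$ proves (b). □

### A.3 The Critical Window

*Proof of Lemma 1:* We prove it for $\Pi_t$, for every $t\in I(R)$. The upper bound on the ratio is monotonicity of $\pi_t$. By Lemma 10(a) we may assume that $R/\rho$ is large.

Divide $Z_R$ into squares of side about $\rho/2$ and condition on $\eta\setminus Z_R$. The mean conditional variance of $1_{\mathcal C_R}$ is at least $c$. To see this, ask for an occupied crossing of a thin central horizontal band, and for a vacant crossing of a thin central vertical band after $Z_R$ is resampled. These two events are independent.

Determine $\mathcal C_R$ by exploring the occupied set from the left side. A square at distance at least $\sqrt{\rho R}$ from $\partial Z_R$ is queried with conditional probability at most $C(\rho/R)^c$. The other squares form a fraction $C\sqrt{\rho/R}$ of the total. Resampling a square changes the outcome only if four alternating paths leave it. The variance inequality of A.1 gives
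$$
c\le C(R/\rho)^{2-c}\,\pi_t(\rho,R/2).
$$
With Lemma 10(a), this is the lower bound on the ratio.

For the last bound we use the argument of O'Donnell and Servedio [23], with $\rho=r_0$. By the Mecke formula, $t$ times the integral in Lemma 10(b) is the covariance of $1_{\mathcal C_R}$ with the number of points in $Z_R$. Squares that are not queried contribute nothing to it. The centered counts of the queried squares form a martingale, whose variance is $t$ times the expected area queried. This is at most $CR^{2-c}$. The Cauchy–Schwarz inequality gives $\Pi_t(R)\le CR^{1-c}$. □

**Lemma 11** *For $R\ge r_0$,*
$$
t_+(R)-\lambda_c\asymp\lambda_c-t_-(R)\asymp1/\Pi(R).
$$
*Moreover $\pi_\lambda(r_0,R)\le C\pi(R)$ for every $R$-critical $\lambda$.*

*Proof:* We first find $\epsilon$ and $C_1$ with the following property. If $t\in I(R)$, $\lambda$ is $R$-critical and $|\lambda-t|\le\epsilon/\Pi_t(R)$, then

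$$
C_1^{-1}\le\pi_\lambda(r_0,s)/\pi_t(r_0,s)\le C_1,\qquad s\le R.\tag{20}
$$

This is clear for $s\le100r_0$. Assume it up to $s/4$ for all such $\lambda$. Let $W=\{2r_0\le|x|\le s/2\}$ and $\mu_u=t+u(\lambda-t)1_W$. The intensities $\lambda$ and $\mu_1$ agree near the annulus with radii $4r_0$ and $s/4$. So Lemma 10(a) gives $\pi_\lambda(r_0,s)\asymp\pi_{\mu_1}(r_0,s)$, with constants independent of $C_1$.

If inserting $x\in W$ changes the four-arm event, it changes how the interfaces pair their endpoints on the two circles. This requires four arms around $x$ up to distance $|x|/4$. It also requires four arms from $r_0$ to $|x|/2$ and from $2|x|$ to $s$. These three events are independent. By (3), Lemma 10(a) and Lemma 1,
$$
|\partial_u\log\pi_{\mu_u}(r_0,s)|\le\frac{CC_1\epsilon}{\Pi_t(R)}\int_W\pi_t(r_0,|x|/4)\,dx\le CC_1\epsilon .
$$
Choosing $C_1$ large and then $\epsilon$ small closes the induction.

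Now move from $\lambda_c$ toward either end of $I(R)$ in steps of length $\epsilon/\Pi_t(R)$, where $t$ is the current value. By (20) and Lemma 10(b), each complete step changes $P_t(\mathcal C_R)$ by at least $c$. So the number of steps is bounded, and by (20) each has length at most $C/\Pi(R)$. Hence $|I(R)|\le C/\Pi(R)$.

By Lemma 1 this length is at most $\epsilon/\Pi(R/M)$ for a large constant $M$. So (20) at scale $R/M$ gives the last assertion of the lemma.

For the lower bound, let $R'=MR$ and measure lengths in units of $R'$. At $\lambda_c$, with probability at least some $c$ independent of $M$, there is a vacant top–bottom crossing of $[-\frac1{10},\frac1{10}]\times[-1,1]$, and there are occupied left–right crossings of $[-1,-\frac15]\times[-\frac14,\frac14]$ and $[\frac15,1]\times[-\frac14,\frac14]$. On this event $\mathcal C_{R'}$ fails.

Raise the intensity to $t_+(R)$ inside $Z_{R'}$ only. By (18), the two occupied crossings become joined, except with a probability that tends to 0 as $M\to\infty$. So for a fixed large $M$ the probability of $\mathcal C_{R'}$ increases by at least $c$. A pivotal point of $Z_{R'}$ has four arms up to distance $R$. By (3), $c\le C(t_+-\lambda_c)\Pi(R)$. For $t_-$, lower the intensity instead and exchange colors and directions. □

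## B Appendix: Proof of Lemma 2

Put $\delta=|t-\lambda_c|$. Outside the region where $\lambda$ is flat, extend it by the value $t$. If $\delta\,\Pi(\rho)$ is bounded and $\rho$ is large, Lemmas 1 and 11 show that $\lambda$ is $(\rho/M)$-critical for a constant $M$. We call this the *critical case*.

*Part (a).* For small $t$, counting chains of $c\rho$ points gives the bound $Ct^2e^{-c\rho}$. For large $t$, a vacant path passes through a connected set of $c\rho$ empty cells, which gives $C\rho^2e^{-ct\rho}$. Both bounds suffice because $\Pi(\rho)\le\rho^2$.

For the remaining $t$ there is nothing to prove unless $\delta\,\Pi(\rho)$ is large. Let $\Lambda$ be the least scale at which $\delta\,\Pi(\Lambda)$ exceeds a large constant. Then $\delta\,\Pi(\Lambda)\asymp1$, the values of $\lambda$ lie outside $I(\Lambda)$, and $\rho/\Lambda\ge c\sqrt{\delta\,\Pi(\rho)}$. For occupied paths, (18) finishes the proof.

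For vacant paths we must show that (18) survives the removal of the points outside $Q$. By the Peierls argument it suffices that, for large $M$, a vacant path in $Q$ crosses a given annulus with radii $M\Lambda$ and $2M\Lambda$ with small probability.

A piece of the path at distance more than 1 from $\partial Q$ is vacant for the process on the whole plane. By (18), no such piece has diameter $\sqrt M\Lambda$, except with probability $CM^2e^{-c\sqrt M}$. The path then stays within $2\sqrt M\Lambda$ of $\partial Q$. So it passes through one of boundedly many families of $c\sqrt M$ well-spaced squares of side $3\sqrt M\Lambda$ standing on $\partial Q$.

In each square, with probability at least $c$, a chain in $Q$ leads from the top to within distance 2 of $\partial Q$. By Lemma 8, with probability at least $c$ an occupied path reaches $\partial Q$ itself and blocks the square. The squares are independent, so the path gets through with probability at most $Ce^{-c\sqrt M}$.

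*Part (b).* This is trivial for bounded $\rho$. Otherwise, flatness and Lemma 11 give either $\lambda\le t_+(\rho/M)$ or $\lambda\ge t_-(\rho/M)$ throughout, for a constant $M$. Each component counted crosses, the short way, one of boundedly many rectangles of size $\rho/100$ by $3\rho$ with sides parallel to those of $Q$.

In the first case, an occupied crossing of such a rectangle has probability at most $1-c$. The BK inequality gives a geometric tail.

In the second case, a vacant crossing lies between any two consecutive components. A disc of radius 5 meets at most $C_0$ components. So vacant crossings that are $C_0+1$ apart in this order are at distance more than 4 from each other. Apart from the first and last $C_0+1$, they also stay farther than 2 from the two sides of $Q$ along which they run. After trimming their ends, they occur disjointly for the process on the whole plane. A vacant crossing has probability at most $1-c$, so the BK–Reimer inequality again gives a geometric tail.

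*Part (c).* We begin with a boundary estimate. Let $\eta$ have an $s$-critical intensity restricted to the upper half-plane $\mathbb H$, and let $r_0\le u\le s/100$. For $b$ on the axis, let $H_b$ be the event that two components of $\eta\cap B(b,2s)\setminus B(b,u/2)$ cross this annulus. We claim that

$$
\sum_{b\in u\mathbb Z,\ |b|\le s/10}P(H_b)\le C.\tag{21}
$$

Let $U=B(0,s)\cap\mathbb H$. Follow the $j$-th interface from the semicircle until it leaves $U$ or hits $B(b,u)$, and call this arc $\Gamma_{j,b}$. Let $F_{j,b}$ be the event that it hits $B(b,u)$ and that no vacant path in $U\setminus B(b,4u)$ joins it to the axis. On $H_b$, an interface between the two components has this property. So $H_b\subset\bigcup_jF_{j,b}$.

Let $F'_{j,b}$ be the event that $F_{j,b}$ holds and that a vacant path in $U\cap B(b,4u)$ joins $\Gamma_{j,b}$ to the axis. The arc cuts $U\setminus B(b,u)$ into two parts. Apply Lemma 9 to a hook of size $2u$ about $b$ that enters the part on the vacant side. Given the arc, success of the hook is independent of $F_{j,b}$. So $P(F'_{j,b})\ge cP(F_{j,b})$.

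The events $F'_{j,b}$ and $F'_{j,b'}$ are incompatible when $|b-b'|>8u$. Indeed, the vacant path at the disc that is hit first violates the condition for the other disc. So the sum in (21) is at most $C$ times the mean number of interfaces from the semicircle to $B(0,s/5)$. This proves (21).

Now consider the critical case. After covering $S$ by boundedly many smaller squares, we may assume that $\lambda$ is $\rho$-critical. Classify $x\in S\cap Q$ by the dyadic orders $u\le s$ of its distances to $\partial Q$ and to the nearest corner, both truncated to $[r_0,\rho]$.

The event $T_Q(x,\rho)$ gives four arms around $x$ up to distance $cu$, which has probability at most $C\pi(u)$ by Lemma 11. If $s\le Cu$, the class has area at most $Cu^2$. Otherwise $T_Q(x,\rho)$ also implies an independent event $H_b$, with radii comparable to $u$ and $s$, at a boundary point $b$ near $x$. By (21), each class contributes at most $C\,\Pi(u)$. By Lemma 1,
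$$
\sum_{u\le s\le\rho}\Pi(u)\le C\,\Pi(\rho).
$$

For a constant intensity all terms of (21) are equal. This gives the pointwise bound $C\pi(u)u/s$, which does not depend on the intensity, and proves the statement about the supremum. For bounded $\rho$ and bounded $t$, part (c) is trivial.

It remains to treat large $\delta\,\Pi(\rho)$. The event $T_Q(x,\rho)$ forces paths of both colors, of diameter $c\rho$, in $Q\setminus B(x,\rho/10)$. For small or large $t$ the bounds in part (a) suffice. For the other $t$, the event also forces $T_Q(x,\Lambda)$, which is independent of these paths. The critical case at scale $\Lambda$ and the decay from part (a) bound the integral by
$$
C(\rho/\Lambda)^2\,\Pi(\Lambda)\,e^{-c\rho/\Lambda}\le C\,\Pi(\rho)\,e_\rho(t).
$$
These bounds are again pointwise for constant intensities. □
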